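# CHORUS: Covert Hiding at Near-Optimal Rate Using Simultaneous Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steganographic schemes that turn nearly all of a language model's entropy into payload need a receiver that recomputes the sender's probabilities exactly. Schemes that tolerate a mismatched receiver, such as Fleshman's STEALTH, give up much of that entropy. We show that a sender who writes $B$ texts in one batch can make this cost vanish as $B$ grows.

We present CHORUS, a polynomial-time scheme that evaluates the model once per token. With a one-time pad, its texts have exactly the honest distribution. A receiver that reads all $B$ texts unaltered needs neither a model nor the prompts. For every model, the expected payload per token is within $B^{-1/2+\epsilon}\log|V|$ bits of the entropy, up to a constant depending on $\epsilon$ and a small term for error control.

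We also determine the worst-case price of mismatch for senders that advance all texts together and have unlimited computation. With per-token KL divergence at most $\delta^2\le1$, the whole batch loses $\Theta(\delta\sqrt B)$ bits per forward pass when $\delta^2B\le1$, and $\log_2(\delta^2B)\pm O(1)$ bits otherwise.

Finally, we prove that a statistically secure one-pass sender of a single text needs, in the worst case, a key $1+\Omega(\delta^2)$ times as long as its payload. For CHORUS the ratio tends to one. Our guarantees are asymptotic, and we report no experiments.

## 1. Introduction

A covert channel is useful to the extent that it is invisible, reliable and fast. Language models settle the first requirement, because a sender can embed a message while sampling from exactly the distribution an honest user would [2–6]. The other two have been in conflict. The fastest schemes come close to the model's entropy, but their receivers must replay the sender's arithmetic.

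Fleshman [1] showed how easily that replay fails: a different GPU or precision is enough. His scheme, STEALTH, survives such changes by combining an exponential race with a spinal code. It converts about 40% of the text's entropy into payload, its receiver still runs a language model, and its reliability is established by experiment. This leaves a basic question. How much payload must be given up to tolerate mismatch, and can a sender get it back without evaluating the model more often?

We show that the price is charged per forward pass. A sender writing one text must commit to each token before it sees the next distribution, and this costs both rate and key. A sender writing $B$ texts sees $B$ distributions before it commits to any token. It can therefore choose the tokens jointly, so that they satisfy parity checks spanning the batch while keeping their honest joint distribution. The receiver only evaluates the checks.

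These results have consequences for defenders as well as for users of covert channels. A server that answers many requests at once can leak at nearly the entropy of its answers to anyone who reads them all. Keeping the weights and prompts from that reader does not lower the asymptotic rate. In this paper, we:

- Prove that under mismatch no statistically secure one-pass, one-text scheme meets Shannon's key length, however long the text (Theorem 1);
- Propose CHORUS and prove it perfectly secure (Theorem 2);
- Prove that its payload approaches the entropy as $B$ grows, in polynomial time and with a model-free receiver (Theorem 3); and
- Give matching upper and lower bounds on the rate lost by senders that advance all texts together, for every batch size and every $\delta\le1$ (Theorem 4).

## 2. Background and Related Work

We first review the schemes we compare against, then the coding tools we build on.

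**Provably secure linguistic steganography.** A stegosystem is secure if its output cannot be told from honest samples [2]. Arithmetic coding [3], Meteor [4], iMEC [5] and Discop [6] decode by recomputing the sender's distributions. Other schemes need no model at the receiver [7–9], at a lower rate. STEALTH lies between the two groups. It outputs the token minimizing $E_i/p_i$ for keyed exponential noise $E_i$, and a receiver with a nearby distribution usually finds the same winner [1, 10].

**Coding with side information.** The difference between learning a channel's states one at a time and learning them in advance goes back to Shannon [11] and to Gelfand and Pinsker [12]. Wet paper codes [13] use advance knowledge to embed in images without revealing which pixels were usable. The closest work for language models is by Guo, Kann, Baluta and Bloch [14]. They assume the encoder sees token distributions for a block of one text in advance, characterize the resulting capacity, and apply polar codes. HiTMS [15] batches several stegotexts to raise throughput. We use the batch itself as the source of advance knowledge, which needs no lookahead within a text.

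**Polar codes.** Our embedding tree is a polar transform [16], used for sampling as in lossy compression [17] and channel simulation [18]. Large random kernels give a gap of $n^{1/2+\epsilon}$ bits on $n$ identically distributed inputs [19, 20], and Lemma 2 follows that analysis. Our inputs are arbitrary and unknown to the receiver, and our samples must be exact. We therefore prune the tree while sampling and send its shape inside the same tokens.

**Channel simulation and keys.** Theorem 4 uses the majorization bound of Li and El Gamal [21], whose integral is the channel simulation divergence of [22]. Its upper bound refines their logarithmic analysis of the race. Bloch [23] showed that covert communication needs extra key when the warden has the better channel. Theorem 1 shows that mismatch forces this situation on every one-pass encoder of a single text.

## 3. Threat Model and Goals

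As a running example, the sender comments on $B$ different news articles. Each comment is a *thread*. In each *pass* the model returns a next-token distribution over the vocabulary $V$ for every thread, and an honest user samples these $B$ tokens independently. The distributions may depend on the entire history. The receiver knows which texts form the batch and in what order, and reads them unaltered. Until Section 5.5 we assume it can recover their tokens.

A sender is *one-pass* if it evaluates the model only on prefixes it has committed to. It is *lock-step* if it also commits one token in every thread in every pass. The parties share a secret key and *public coins*. The warden sees the coins, knows the model and the prompts, and may choose the payload. For reliability only, we assume that the model and prompts are independent of the coins.

The receiver may hold a model $p'$ that the sender does not know. The *mismatch* is at most $\delta$ if $\mathrm{KL}(p(x)\|p'(x))\le\delta^2$ nats for every context $x$, where $p$ is the sender's model. A *model-free* receiver holds no model.

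We want exact security, one evaluation per token, and a payload close to the entropy of the texts. Throughout, $\log$ is in base 2 and $H_2$ is the binary entropy.

## 4. Mismatch Taxes Every One-Thread Scheme

With a bit-exact receiver, one can encrypt the payload with a one-time pad and embed the ciphertext using no further secrets [5]. Fleshman showed that particular bit-exact schemes break under mismatch. We show that no choice of encoder and decoder repairs this design for long payloads.

Take one thread of tokens $y_t\in\{\pm1\}$ with $\Pr[y_t=1]=(1+\delta s_t)/2$. The signs $s_t$ are independent and uniform, and the sender learns $s_t$ at step $t$. The receiver's model is a fair coin, so the mismatch is at most $\delta$.

**Theorem 1 (Key length).** *Let $0<\delta<1$. Suppose a one-pass scheme sends a uniform $k$-bit payload over this thread, using a text of any length. Let $\sigma$ be the key length if the warden is told the payload, and the key length plus $k$ if it is not. Let $\mathrm{Adv}$ be the advantage of an unbounded warden who sees the signs, the text and the public coins. Then*
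$$\Pr[\text{correct decoding}]\le 2\,\mathrm{Adv}+2^{(\sigma+1-(1+\delta^2/4)k)/3}.$$
*Proof in Appendix A.*

A reliable, statistically secure scheme thus needs $(1+\delta^2/4)k-O(1)$ key bits. A keyless embedding of random bits carries only $O(1/\delta^2)$ bits in total, even when the text has unlimited entropy. The theorem also shows that STEALTH's reliance on cryptography is necessary, even for random payloads.

**Corollary 1.** *Suppose a polynomial-time one-pass scheme for this thread, with $\delta$ rational, is secure against polynomial-time wardens and decodes with probability at least $3/4$. If $\sigma+7\le(1+\delta^2/4)k$, then one-way functions exist. Proof in Appendix A.*

A single thread also loses $\Omega(\delta)$ bits of payload per token, by the case $B=1$ of Theorem 4. Batching makes both costs vanish.

## 5. CHORUS

Section 5.1 reduces a pass to a few rounds of independent bits. Section 5.2 embeds payload in one round, Section 5.3 tells the receiver where it is, and Section 5.4 decodes it. Section 5.5 covers endings and tokenization.

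Fix $0<\epsilon\le1/2$, a batch size $B\ge2$ and a tag length $\kappa\le B$. Let $\alpha=1/\lceil6/\epsilon\rceil$, and let $m$ be the constant supplied by Lemma 2. Let $n$ be the least power of $m$ with $n\ge B$, and set
$$N=\lceil n^{1/2+5\alpha}\rceil,\qquad h=2(1+mN)+\kappa .$$

### 5.1 Rounds and Free Bits

Write each token as $\lceil\log|V|\rceil$ bits and generate them in order. One pass then becomes that many *rounds*. In each round the sender holds probabilities $p_1,\dots,p_B$ and must output independent bits $y_b\sim\mathrm{Bern}(p_b)$.

Our analysis allows any *source*, meaning any procedure that reports such probabilities as a function of the earlier bits and its own private coins. The *entropy of a round* is $\sum_bH_2(p_b)$. For a language model, its expected sum over all rounds is the entropy of the texts.

To *flag* a bit of bias $q$, privately declare it *free* with probability $2\min(q,1-q)$, and otherwise fix it to its likelier value. If free bits are then filled uniformly, the bit has law $\mathrm{Bern}(q)$. Free bits can therefore carry ciphertext. Flagging wastes entropy unless $q$ is near $0$, $1/2$ or $1$, so we first transform the bits to make this so.

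### 5.2 The Embedding Tree

Take a complete $m$-ary tree with $n$ leaves. A node $v$ with $n_v$ leaves below it holds a vector $x_v\in\mathbb F_2^{n_v}$. At each internal node, fresh public coins split the coordinates uniformly at random into groups of $m$. They also assign each group an independent uniform invertible $m\times m$ matrix. Multiply each group by its matrix, and let child $i$ hold the $i$-th output of every group. This is a linear bijection between $x_v$ and the vectors of its children.

Suppose the coordinates of $x_v$ are independent. Then, given children $1,\dots,i-1$, the coordinates of child $i$ are independent too. Their biases can be computed by enumerating the $2^m$ values of each group. For a bias vector $q$, let $\tau(q)$ be the average of $|1-2q_b|$.

**Algorithm 1.** $\mathrm{Draw}(v,q)$

1. If $n_v>1$, $\ n^{-2}<\tau(q)<1-n^{-2}$, and fewer than $N$ nodes have been expanded in this round, mark $v$ *expanded*. For $i=1,\dots,m$, compute the biases $q^{(i)}$ of child $i$ given the earlier children and call Draw on it. Invert the bijection and return $x_v$.
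2. Otherwise $v$ *stops*. Flag each of its coordinates.
   - If all are free, mark $v$ *loaded* and return the next $n_v$ payload bits XORed with unused pad bits.
   - If not, mark $v$ *empty*, fill the free coordinates with private coins, and return the result.

At most $1+mN$ nodes are visited. Their marks, listed in order of visit, form a *header* of $2(1+mN)$ bits after padding with zeros.

### 5.3 The Header

The header depends on the sampled bits, so the sender reserves a few threads and fills them last. Public coins supply a uniform matrix $G\in\mathbb F_2^{h\times B}$ and independent uniform offsets $o_1,\dots,o_B\in\mathbb F_2^h$. Write $G_r$ for the first $r$ columns of $G$. Each round has its own secret pad $z\in\mathbb F_2^h$.

**Algorithm 2.** Sender, one round

1. Find the least $r$ with $\sum_{b\le r}2\min(p_b,1-p_b)\ge4h$. If there is none, sample the round honestly and stop.
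2. Flag bits $1,\dots,r$. If the free columns of $G_r$ have rank below $h$, fill the free bits with private coins, sample the other bits honestly, and stop.
3. Call Draw at the root on $(0^r,p_{r+1},\dots,p_B,0^{n-B})$. This yields $y_{r+1},\dots,y_B$ and a header.
4. Choose the free bits among $y_1,\dots,y_r$ uniformly subject to
$$G_r\,y_{\le r}+o_r+z=\text{header}\,\|\,0^\kappa .$$

### 5.4 Decoding

The receiver computes $G_ry_{\le r}+o_r+z$ for each $r$ and takes the first result that ends in $\kappa$ zeros. If there is none, it skips the round. Otherwise it parses the header and applies the tree's linear maps to $(0^r,y_{r+1},\dots,y_B,0^{n-B})$. It reads the loaded nodes in order and removes the pad. No probability enters this computation.

### 5.5 Additional Details

**Natural endings.** A thread that has ended reports probability zero in all later rounds. The sender treats the payload as a stream and embeds as long a prefix as the texts can hold. No stopping decision depends on the key.

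**Re-tokenization.** The sender can align threads by bytes instead of tokens. Before each byte it decides privately, with the correct conditional probability, whether the current token ends there. This is again a source, it still evaluates the model once per token, and its receiver needs no tokenizer. Theorem 3 then applies with eight rounds per byte. The entropy of the private decisions carries no payload.

## 6. Security Analysis

### 6.1 Security Definition

**Definition 1.** A scheme is *perfectly secure* if, for every source, payload and value of the public coins, its output has exactly the law of honest sampling from that source.

Sources may adapt to earlier outputs, so this covers a warden who chooses prompts adaptively.

### 6.2 Security Theorem

**Lemma 1 (Exact draws).** *Conditioned on all public coins and on everything generated before the call, $\mathrm{Draw}(v,q)$ returns independent bits with biases $q$. Proof in Appendix A.*

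**Theorem 2 (Security).** *With uniform pads, CHORUS is perfectly secure. If pads and coins instead come from a pseudorandom function with a fresh nonce, a warden's advantage is at most that of a distinguisher for the function that runs the warden and the sender. Proof in Appendix A.*

The sender computes with exact rationals derived from the probabilities its own hardware reports. The theorem therefore has no rounding term.

## 7. Evaluation

Our evaluation is analytical. We bound the rate of CHORUS, then determine what any lock-step scheme can achieve.

### 7.1 Rate and Reliability

Let $\zeta(q)$ be the average of $2\sqrt{q_b(1-q_b)}$, and let $w(q)=\min(\tau(q),\zeta(q))$. This quantity is small when a node is nearly uniform or nearly deterministic.

**Lemma 2 (One expansion).** *For every $0<\alpha\le1/3$ there is an $m\ge16$ such that, whenever a node with biases $q$ is expanded,*
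$$\sum_{i=1}^m\big(\mathbb E\,w(q^{(i)})\big)^\alpha\le m^{1/2+2\alpha}\,w(q)^\alpha .$$
*The expectation is over the node's coins and the sampled children. Proof in Appendix A.*

**Lemma 3 (One tree).** *For every $q\in[0,1]^n$, Draw at the root loads at least $\sum_bH_2(q_b)-mN-5$ bits in expectation. Proof in Appendix A.*

**Theorem 3 (Rate).** *Run CHORUS for $R$ rounds on any source that is independent of the public coins and pads. There is a bound $\Delta=O_\epsilon(B^{1/2+\epsilon}+\kappa\log B)$ for which the following hold.*

1. *Given the past, each round embeds at least $\sum_bH_2(p_b)-\Delta$ payload bits in expectation.*
2. *The model-free receiver outputs exactly the embedded bits, except with probability $RB\,2^{-\kappa}$.*
3. *Each round uses one secret bit per payload bit and at most $\Delta$ more.*
4. *Each round takes $O_\epsilon(B^3)$ arithmetic operations and Bernoulli draws, on rationals of polynomial length.*

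*Proof in Appendix A.*

For a language model, the loss is $\Delta\lceil\log|V|\rceil/B$ bits per token. Suppose the entropy per token is bounded below, and take $\kappa=\log^2B$. Then as $B$ grows, with polynomially many rounds, the ratios of payload to entropy and of key to payload both tend to one. The error probability is negligible.

### 7.2 The Exact Price of Mismatch

Let $H_t$ be the total entropy, in bits, of the $B$ distributions at pass $t$. Consider a family of schemes, one for each payload length $k$ and number of passes $T$. It has *loss* $\ell$ if, for every $\gamma>0$,
$$\Pr\Big[\text{decoding fails and }\sum_{t\le T}H_t\ge k+(\ell+\gamma)T\Big]\to0\quad\text{as }T\to\infty,$$
uniformly over $k$, payloads and admissible models. Let $\ell^*(B,\delta)$ be the infimal loss of perfectly secure lock-step schemes under mismatch at most $\delta$. Computation and key length are unrestricted.

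**Theorem 4 (Price of mismatch).** *There are absolute constants $c,C>0$ such that for all $B\ge1$, $|V|\ge2$ and $0<\delta\le1$, with $D=B\delta^2$,*
$$\max\{c\min(1,\sqrt D),\ \log D-6\}\ \le\ \ell^*(B,\delta)\ \le\ \log(1+D)+C\min(1,\sqrt D).$$
*For model-free receivers, the optimal loss lies between $\log B-6$ and $\log B+\log\log|V|+C$. A one-pass sender that may interleave its threads in any order still loses at least $c\delta$ bits per $B$ tokens. Proof in Appendix A.*

The upper bound runs a single exponential race over all $B$-tuples of tokens. Per token, the loss starts at $\Theta(\delta)$ for one thread and falls as $\delta/\sqrt B$. Once $B$ is well above $1/\delta^2$, it is about $\log(\delta^2B)/B$. From then on, a receiver's model saves only about $\log(1/\delta^2)+\log\log|V|$ bits per pass for the entire batch.

### 7.3 Comparison With Other Methods

| Method | Threads | Receiver needs | Payload per token |
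|---|---|---|---|
| Arithmetic coding, Discop [3, 6] | 1 | Bit-exact model | Near the entropy; fails under mismatch [1] |
| Zamir [7] | 1 | No model | 0.002–0.024 bits, as measured in [1] |
| STEALTH [1] | 1 | Similar model | About 40% of the entropy, as measured in [1] |
| Any one-pass scheme | 1 | Mismatch $\delta$ | At most entropy $-\,\Omega(\delta)$ in the worst case |
| Joint race (exponential time) | $B$ | No model | Entropy $-\,(\log B+\log\log\lvert V\rvert+O(1))/B$ |
| **CHORUS** (polynomial time) | $B$ | **No model** | Entropy $-\,\Delta\lceil\log\lvert V\rvert\rceil/B$ |

**What these results do not show.** The constant $m$ is large, so Theorem 3 promises nothing at practical batch sizes. CHORUS does not tolerate edited or missing texts, and it does not help a sender who can post only one text at a time. It also falls short of the logarithmic loss in Theorem 4, which we attain only in exponential time. The logarithmic lower bound is proved only for lock-step senders.

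## 8. Conclusion

STEALTH showed that a covert channel can survive a receiver whose probabilities differ from the sender's. We have shown what this costs. A one-pass sender of a single text pays in both payload and key. A sender of $B$ simultaneous texts need pay only a logarithmic number of payload bits per forward pass, and CHORUS makes both costs a vanishing fraction in polynomial time. For such a sender, the entropy of the model is available to a receiver that has never run it.

## Appendix A. Proofs

### Proof of Theorem 1

Fix the public coins, and assume without loss of generality that the receiver is deterministic. Expectations are under the honest law of $(s,y)$, where $y$ is uniform.

For a payload–key pair $u$, let $L_t$ be the density of $(s_{\le t},y_{\le t})$ under the sender with input $u$. The sender commits to $y_{<t}$ before it sees $s_t$. Hence $L_t=L_{t-1}\xi$, where $\xi$ has mean one given the past and $s_t$.

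Let $A_u$ be the set of texts that decode to $u$'s payload under $u$'s key. Let $g_t$ be the fraction of completions of $y_{\le t}$ that lie in $A_u$. Then $g_t=g_{t-1}(1+\eta y_t)$, where $\eta\in[-1,1]$ depends only on $y_{<t}$.

*A supermartingale.* Put $r=1+\delta^2/4$, $\theta=1/(1+r)$ and $a=1-\theta=r\theta$. Given the past, Hölder's inequality gives
$$\mathbb E\big[\xi^a(1+\eta y_t)^a\mid s_t\big]\le\mathbb E\big[(1+\eta y_t)^r\mid s_t\big]^\theta=F^\theta(1+\delta\beta s_t)^\theta ,$$
where $F=\tfrac12((1+\eta)^r+(1-\eta)^r)$ and $|\beta|=\tanh(r\operatorname{artanh}|\eta|)\ge|\eta|$.

Since $1\le r\le2$, the even Taylor coefficients of $(1+x)^r$ are nonnegative. Therefore $F\le1+(2^{r-1}-1)\eta^2\le1+(r-1)\eta^2$. The nonconstant even coefficients of $(1+x)^\theta$ are negative, so
$$\mathbb E(1+\delta\beta s_t)^\theta\le1-\tfrac12\theta(1-\theta)\delta^2\eta^2\le1-\theta\delta^2\eta^2/4 .$$
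The product of the two bounds is at most $\exp(\theta\eta^2(r-1-\delta^2/4))=1$. Thus $(L_tg_t)^a$ is a supermartingale. Writing $L$ for the final density,
$$\mathbb E[L^a\mathbf 1_{A_u}]\le g_0^a .$$

*Using security.* Let $\bar L$ be the average of $L$ over the $2^\sigma$ values of $u$ consistent with what the warden is told. The event $\bar L>2$ has honest probability at most half its real probability. Its real probability, averaged over the coins and payload, is therefore at most $2\,\mathrm{Adv}$.

Outside that event $L\le2^{\sigma+1}$, so $L\le2^{(\sigma+1)\theta}L^a$. For each key the sets $A_u$ are disjoint, so by concavity the average of $g_0^a$ is at most $2^{-ka}$. The success probability is at most
$$2\,\mathrm{Adv}+2^{(\sigma+1)\theta-ka}=2\,\mathrm{Adv}+2^{\theta(\sigma+1-rk)} .$$
If $\sigma+1-rk\ge0$ the theorem is trivial. Otherwise use $\theta\ge1/3$. ∎

### Proof of Corollary 1

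Theorem 1 gives $\mathrm{Adv}\ge1/4$. The warden's real and honest views are therefore efficiently samplable, statistically far apart and computationally indistinguishable. Goldreich [24] proved that such a pair of ensembles exists only if pseudorandom generators, and hence one-way functions, do. ∎

### Proof of Lemma 1

Unused pad bits are uniform and independent of the history. At a node that stops, the free coordinates are thus uniform in both branches, and flagging gives the claim. At an expanded node, induction shows that each child has its true conditional law given the earlier children. The children therefore have the joint law induced by independent bits with biases $q$, and inverting the bijection proves the claim. ∎

### Proof of Theorem 2

Condition on the coins, the past and the flags of step 2. If the sender stops early, it fills the free bits uniformly and samples the rest honestly.

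Otherwise, Lemma 1 gives $y_{>r}$ its honest law. Given $y_{>r}$ and the header, the target of the linear system in step 4 is uniform, because $z$ is fresh. A uniform solution of a full-rank system with a uniform target is uniform. So the free bits are uniform and independent of $y_{>r}$.

Averaging over the flags shows that the round is honest, and induction over rounds proves perfect security. For the second claim, the distinguisher runs the sender and the warden with pads and coins taken from its oracle. ∎

### Proof of Lemma 2

Consider one random group. It is a uniform $m$-subset of the coordinates, with independent bits $X$ of law $P$ and output $X'=MX$ for a uniform invertible $M$. For fixed $x\ne0$, both $Mx$ and $M^\top x$ are uniform nonzero vectors.

By Lemma 1, the earlier children have their true law. So $T_i=\mathbb E\,\tau(q^{(i)})$ and $Z_i=\mathbb E\,\zeta(q^{(i)})$ can be computed from $X'_i$ given $X'_{<i}$, the group and $M$. Clearly $\mathbb E\,w(q^{(i)})\le\min(T_i,Z_i)$.

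We use Maclaurin's inequality: the average of a product of nonnegative numbers over $m$-subsets is at most the $m$-th power of their mean.

*Two bounds.* Fourier inversion gives
$$T_i\le\mathbb E\sum_{a\in\mathbb F_2^{i-1}}\big|\widehat P\big(M^\top(a,1,0,\dots,0)\big)\big| .$$
The absolute Fourier coefficients of $P$ sum to $\prod_b(1+|1-2q_b|)$, and the one at zero equals 1. Hence
$$T_i\le2^{i-m}\big((1+\tau(q))^m-1\big).$$

By subadditivity of the square root, $Z_i$ is at most the expected sum of $\sqrt{P(x)P(x')}$ over ordered pairs for which $M(x+x')$ has its first nonzero entry at position $i$. Each pair with $x\ne x'$ qualifies with probability at most $2^{1-i}$. The sum over all pairs is $\prod_b(1+2\sqrt{q_b(1-q_b)})$, and the diagonal contributes 1. Hence
$$Z_i\le2^{1-i}\big((1+\zeta(q))^m-1\big).$$

*Case $w(q)\le1/m$.* Here $(1+w)^m-1\le2mw$. One of the two bounds shows that the sum in the lemma is at most $(2mw)^\alpha/(1-2^{-\alpha})$. This is at most $m^{1/2}w^\alpha$ for large $m$.

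*Case $w(q)>1/m$.* Let $S=-\log P(X)$ and $\bar S=\mathbb ES$. The surprisal $S_1$ of one uniformly chosen coordinate satisfies $\mathbb E\,2^{S_1/2}\le\sqrt2$. So $\mathbb E\,2^{\theta(S_1-\mathbb ES_1)}\le2^{C_0\theta^2}$ for $|\theta|\le1/4$ and an absolute constant $C_0$.

Apply Maclaurin's inequality with $\theta=\pm m^{-1/2}$, and put $\Gamma=m^{1/2+\alpha/2}$. Then
$$\Pr[|S-\bar S|>\Gamma]\le\beta:=2^{C_0+1-m^{\alpha/2}} .$$

If $i\ge\bar S+2\Gamma+1$, list the at most $2^{\bar S+\Gamma}$ strings of probability at least $2^{-\bar S-\Gamma}$. Each one other than $X$ matches $X'_{<i}$ with probability at most $2^{1-i}$. So $X'_i$ can be predicted with error at most $\beta+2^{-\Gamma}$, and Jensen's inequality gives $Z_i\le2\sqrt{\beta+2^{-\Gamma}}$.

If $i\le\bar S-2\Gamma$, apply the leftover hash lemma to the part of $P$ on strings of probability at most $2^{\Gamma-\bar S}$. The expected $\ell_1$ distance of $X'_{\le i}$ from uniform is at most $2\beta+2^{-\Gamma/2}$, and this distance bounds $T_i$.

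Both bounds decay faster than any power of $m$. For large $m$, these indices contribute at most 1 to the sum in total. At most $4\Gamma+2$ indices remain, each contributing at most 1. The sum is at most $4\Gamma+3\le m^{1/2+\alpha}\le m^{1/2+2\alpha}w(q)^\alpha$. ∎

### Proof of Lemma 3

First remove the budget $N$ from Algorithm 1. Put $s=1/\alpha$ and $\rho=m^{1/2+2\alpha}$.

*The tree is small.* Let $X_v$ count the expanded nodes in the subtree of a visited node $v$ of height $j$. We claim that, given its biases $q$,
$$\|X_v\|_s\le A_j\,w(q)^\alpha,\qquad A_0=0,\quad A_j=\rho A_{j-1}+n^{2\alpha}.$$
If $v$ stops, then $X_v=0$. If it is expanded, then $\zeta\ge1-\tau$ gives $w(q)>n^{-2}$, so $1\le n^{2\alpha}w(q)^\alpha$. The coins below each child are independent of that child's biases. By induction and Minkowski's inequality,
$$\|X_v\|_s\le1+A_{j-1}\sum_i\big(\mathbb E\,w(q^{(i)})\big)^\alpha ,$$
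and Lemma 2 proves the claim.

At the root, $\|X\|_s\le n^{1/2+4\alpha}$. Hence $\mathbb EX\le N$, and Markov's inequality gives $\Pr[X>N]\le1/n$.

*Little entropy is wasted.* By Lemma 1 and the chain rule, $\sum_bH_2(q_b)$ equals the expected total entropy of the bias vectors at the nodes that stop. The sizes of these nodes sum to $n$. There are three kinds.

- If $\tau\le n^{-2}$, the node fails to load with probability at most $n_v/n^2$. Such nodes waste at most $\sum n_v^2/n^2\le1$ bit in expectation.
- If $\tau\ge1-n^{-2}$, the node's entropy is at most $2n_v/n$, by concavity and $H_2(x)\le2\sqrt x$. Such nodes waste at most 2 bits.
- Every other stopping node is a leaf. There are at most $1+mX$ of them, each with at most one bit.

So at least $\sum_bH_2(q_b)-mN-4$ bits are loaded in expectation. Restoring the budget changes the run only when $X>N$, which costs at most $n\cdot(1/n)=1$ more bit. ∎

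### Proof of Theorem 3

*Payload.* For $x\le1/2$ we have $H_2(x)\le(x+1/B)\log(eB)$. The reserved bits have $\sum\min(p_b,1-p_b)\le2h+1$, so their entropy is at most $(2h+2)\log(eB)$. If no $r$ exists, the same bound holds for the whole round.

When $r$ exists, a Chernoff bound gives at least $2h$ free bits except with probability $e^{-h/2}$. Their columns then have rank $h$ except with probability $2^{-h}$. Since $h\ge2\sqrt B$, these failures cost $O(1)$ bits in expectation. By Lemma 3 the total loss is $O(h\log B)$, which is $O_\epsilon(B^{1/2+\epsilon}+\kappa\log B)$ because $n<mB$ and $6\alpha\le\epsilon$.

*Reliability.* The offset used in step 4 always passes the tag test. Every other offset is uniform and independent of the round's bits, $G$ and $z$, so it passes with probability $2^{-\kappa}$. If none of them passes in any round, the receiver recovers every header. It then reads the loaded nodes exactly and stays aligned with the pad.

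*Key.* A round uses $h$ secret bits for $z$ and one for each payload bit.

*Time.* The tree takes $O_\epsilon(n\log n)$ operations, and the linear algebra takes $O(B^3)$. Each level maps rationals of length $b$ to rationals of length at most $mb+m$, so all lengths stay polynomial. ∎

### Proof of Theorem 4

We work in nats, except that the payload length $k$ remains in bits.

**Upper bound.** Let $P$ and $Q$ be the sender's and receiver's laws on $V^B$ at one pass. Put $K=\mathrm{KL}(P\|Q)\le D$, and let $d$ be their total variation distance, so $d^2\le K/2$. The key assigns independent $\mathrm{Exp}(1)$ variables $E_z$ to every payload, pass and tuple $z$. The sender outputs $Y=\arg\min_zE_z/P_z$, which has law $P$, so the scheme is perfectly secure.

*The score.* For the observed tuple $y$ and a candidate payload's noise, define
$$\mu=\Big(\ln\frac{E_y/Q_y}{\min_{z\ne y}E_z/Q_z}\Big)_+,\qquad F=\frac{g(\mu)}{Q_y},\qquad g(u)=\frac{e^{-u}}{(1+s)(1+u/s)^2},$$
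where $s=D+\sqrt D$. The receiver outputs the payload whose product of scores $F$ over all passes is largest.

A wrong payload's noise is independent of $y$. For it, $\Pr[\mu\le u]=e^uQ_y/(1-Q_y+e^uQ_y)\le e^uQ_y$ for $u\ge0$. Since $g$ is decreasing, integration by parts gives
$$\mathbb EF\le g(0)+\int_0^\infty g(u)e^u\,du=1 .$$

*The margin of the true payload.* Put $\Lambda_y=\ln(P_y/Q_y)$. Integrating over $E_y$ gives
$$\Pr[\mu\le u\mid Y=y]=\Big(1+\sum_{z\ne y}(e^{\Lambda_y-u}Q_z-P_z)_+\Big)^{-1}.$$
Hence $\Pr[\mu>u\mid Y]\le\min(1,\phi(\Lambda-u))$, where $\Lambda=\Lambda_Y$ and $\phi(v)=\sum_z(e^vQ_z-P_z)_+$.

We have $\phi(v)\le e^v$ and $\mathbb E\Lambda_+\le K+d$. Together these give $\mathbb E\mu\le K+2$.

For a second bound, note that
$$\int_{-\infty}^0\phi(v)\,dv=\sum_{z:P_z<Q_z}\Big(Q_z-P_z+P_z\ln\frac{P_z}{Q_z}\Big)\le K .$$
For $v\ge0$ we have $\min(1,\phi(v))\le\min(1,e^v-1)+d\le2(1-e^{-v})+d$. Also $\Lambda-1+e^{-\Lambda}$ is nonnegative with mean at most $K$. Therefore
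$$\mathbb E\mu\le K+2K+d(K+d)\le5K .$$

*The loss.* Since $\mathbb E\ln(1/Q_Y)=H(P)+K$, Jensen's inequality gives
$$H(P)-\mathbb E\ln F\le(\mathbb E\mu-K)+\ln(1+s)+2\ln(1+\mathbb E\mu/s)\le\ln(1+D)+15\min(1,\sqrt D).$$

The second moment of $\ln F$ is bounded in terms of $B$, $|V|$ and $D$ alone. For its upper tail, the noise given $Y=y$ has density at most $1/P_y$, so $\Pr[F>e^x/P_Y]\le e^{-x}$. For its lower tail, $\Lambda_-$ and $(\mu-\Lambda_+)_+$ each exceed $x$ with probability at most $e^{-x}$, and $\ln^2(1+\mu/s)\le\mu/s$.

By Chebyshev's inequality for martingales, the true payload's total log score is within $o(T)$ of the sum of its conditional means, with probability tending to one. When the entropy condition holds, its product of scores is then at least $2^{k+\gamma T/2}$. Some wrong payload reaches this value with probability at most $2^{-\gamma T/2}$. This argument holds for every $D>0$. A model-free receiver takes $Q$ uniform and $D=B\ln|V|$.

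**Lower bound.** Use tokens $\pm1$, and let the receiver's model be a fair coin. Independently at each pass, draw a number $J$ and uniform signs $s_b$. The first $J$ threads have mean $\delta s_b$, and the others are fair. The mismatch is at most $\delta$.

Let $P$ be the resulting random law of one pass. By symmetry, the law of $\lambda=2^BP(y)$ does not depend on $y$. Put $f(v)=\Pr[\lambda>v]$. The expected entropy of a pass is $B\ln2-\mathbb E\lambda\ln\lambda$.

*One pass.* Let $U$ consist of the payload, the key, the public coins and the earlier outputs. It is independent of the current $P$, and security gives $\Pr[Y=y\mid P]=P(y)$. For any event $A$ of probability $\beta$ determined by $U$ and independent randomness,
$$\Pr[Y=y,\,A]\le\mathbb E\min(P(y),\beta)=\int_0^\beta\Pr[P(y)>v]\,dv ,$$
with equality when $\beta=1$. So $\Pr[Y=y\mid U]$ is majorized by the function $v\mapsto\Pr[P(y)>v]$ on $[0,1]$. As in [21], concavity of $-x\ln x$ and summation over $y$ give
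$$H(Y\mid U)\ge-\int_0^\infty f\ln f\,dv .$$

By the chain rule, each pass conveys at most $B\ln2+\int f\ln f$ nats about the payload. The total entropy concentrates by the law of large numbers. Fano's inequality then shows that the loss is at least
$$\Psi=-\int_0^\infty f\ln f\,dv-\mathbb E\lambda\ln\lambda .$$

*Small $D$.* Take $J=B$, and let $\lambda'$ be an independent copy of $\lambda$. Then
$$-\int f\ln f\ge\int f(1-f)=\tfrac12\mathbb E|\lambda-\lambda'|\ge\tfrac12\mathbb E|\lambda-1| .$$
The last expression is the total variation distance between $B$ coins of mean $\delta$ and $B$ fair coins. It is at least $c_0\min(1,\sqrt D)$ for an absolute constant $c_0\le1$. Since $\mathbb E\lambda\ln\lambda\le D$, we get $\Psi\ge c_0\sqrt D/2$ whenever $D\le c_0^2/4$. For larger $D$, use the same instance with a smaller $\delta$.

*Large $D$.* Take $J$ uniform on $\{1,\dots,B\}$. Let $\Lambda$ be $\ln\lambda$ under the law reweighted by $\lambda$, and let $E\sim\mathrm{Exp}(1)$ be independent. Then $e^{\Lambda-E}$ has density $f$. A change of variables shows that $\Psi$ equals the differential entropy of $\Lambda-E$, minus 1.

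Under the reweighted law, $J$ is still uniform, and $\Lambda$ is the $J$-th position of a random walk $\Lambda_j$ with independent steps. Each step satisfies
$$\mathbb Ee^{-\Lambda_1/2}=\tfrac12\big(\sqrt{1+\delta}+\sqrt{1-\delta}\big)\le1-\delta^2/8 .$$
By the strong Markov property, the expected number of visits to any unit interval is at most $\sum_{j\ge0}\Pr[\Lambda_j\le1]\le8\sqrt e/\delta^2$. So $\Lambda$ falls in any unit interval with probability at most $8\sqrt e/D$.

The density of $\Lambda-E$ is therefore at most $\frac{e}{e-1}\cdot8\sqrt e/D\le21/D$. Hence $\Psi\ge\ln D-\ln21-1$, which is at least $\log D-6$ in bits. The receiver's model in this instance is fixed, so taking $\delta=1$ gives the model-free bound.

*Any order.* Give thread 1 the small-$D$ instance for $B=1$, and make all other threads fair. Those threads convey at most their entropy. In any interleaving, the payload, key, coins and earlier tokens of thread 1 are independent of its next sign. The one-pass argument therefore applies to thread 1 and gives a loss of at least $c\delta$ for each of its tokens. ∎
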